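# Coordinated Multicell Beamforming to Doubly Exponential Accuracy with a Channel-Independent Operation Count

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uplink-downlink duality reduces coordinated multicell beamforming to a fixed-point equation for the uplink powers. The effort needed by the usual iterations for this equation depends on the channels and on the signal-to-interference-and-noise-ratio (SINR) targets. This paper removes that dependence for weighted total power minimization with $n$ single-antenna users and $N_t$ antennas per base-station, under linear beamforming or dirty-paper coding in a fixed order. A deterministic algorithm either proves the targets infeasible or returns the exact global optimum for targets lowered by a relative amount of at most $\varepsilon$. It uses a number of exact arithmetic operations and comparisons that is polynomial in $n$, $N_t$ and $\log\log(1/\varepsilon)$ alone. Feasible targets can also be met in full, with power within a factor $1+\varepsilon$ of the optimum, at a cost polynomial in $n$, $N_t$ and $\log\log(\kappa/\varepsilon)$, where $\kappa$ is the ratio of the optimal power to the smallest single-user power. The best bounds that we can derive from earlier work have one logarithm in place of two. The algorithm is centralized, and it calls the recent polynomial-time algorithm for $\ell_\infty$ contractions as a subroutine.

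**Index Terms**—Beamforming, uplink-downlink duality, multicell systems, arithmetic complexity, fixed points

## I. INTRODUCTION

Base-stations that choose their beamformers jointly can serve the same users with less power than base-stations that act separately. Dahrouj and Yu [1] showed that the jointly optimal downlink beamformers can be read off from a dual uplink, and that the optimal uplink powers are the limit of a simple iteration whenever the SINR targets are feasible. They also observed that this iteration slows down as the targets grow. In fact, no bound in terms of the size of the network holds for it, even with two users.

This paper asks whether such a slowdown is inherent in the problem. We show that it is not, provided that the targets may be lowered by a relative amount $\varepsilon$ and that each exact arithmetic operation is counted as one step. The main result, Theorem 1, computes a primal-dual pair that is exactly optimal for the lowered targets, or else proves infeasibility. Its operation count is polynomial in the number of users, the number of antennas and $\log\log(1/\varepsilon)$. Channel gains, weights and targets do not enter the count, and neither feasibility nor a starting point is assumed.

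Since accuracy is so cheap, the original targets can be recovered at little cost. Theorem 2 meets feasible targets in full, with a doubly logarithmic dependence on the optimal power. For rational data, Corollary 1 decides feasibility exactly with polynomially many arithmetic operations.

These are results about complexity. The polynomials have high degree, the numbers involved may be very long, and the distributed operation of [1] is lost. The maximum per-antenna power criterion, also treated in [1], is not covered.

### A. Related Work

Duality-based beamforming originates with Rashid-Farrokhi, Liu and Tassiulas [2], and was developed for a single cell in [3], [4], [5]. Convergence of the iteration in [1] rests on the standard functions of Yates [6]. Piotrowski and Cavalcante [7] proved geometric convergence for positive concave maps. Fan, Liu, Liu and Chang [8] obtained linear rates in a more general cooperative network, and showed that their rates deteriorate near the boundary of feasibility. Boche and Schubert [9] identified the alternation of beamformer and power updates as a Newton-type method and proved superlinear convergence. None of these analyses gives an operation count that is independent of the channels.

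In a single cell, the dual equations prescribe leverage scores of one matrix, as in frame scaling. Dadush and Ramachandran [10] solve frame scaling with a number of operations polynomial in the dimensions and $\log(1/\varepsilon)$. With several cells there is a different matrix at each base-station, and their argument does not apply.

Two advances of 2026 bear directly on the problem. The first is a strongly polynomial algorithm for linear programming, due to OpenAI; see [11] for a later bound. It can be combined with the polyhedral approximation of second-order cones by Ben-Tal and Nemirovski [12]. The combination meets targets lowered by $\varepsilon$, at no more than the optimal power, in a number of operations polynomial in $n$, $N_t$ and $\log(1/\varepsilon)$. We have not seen this written down, but we regard it as the benchmark. The polyhedral approximation necessarily has size at least of order $\log(1/\varepsilon)$ [12]. Theorem 1 improves exponentially on this dependence.

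The second advance is OpenAI's polynomial-time algorithm for $\ell_\infty$ contractions, for which we follow the exposition of Fearnley [13]. A direct application to the uplink equation would still cost a polynomial in $\log(1/\varepsilon)$, and would also depend on the range of the powers. The work of this paper is to remove both costs. We replace the uplink map by an implicit update, whose coarse fixed points already give extremely accurate solutions. We then search for such a point in compressed coordinates, which are learned from the channels as the search proceeds.

Several ingredients are borrowed. The implicit update is a resolvent in the sense of proximal methods, and its inner steps are those of [2], [9]. The decomposition into scales is that of Frank and Tardos [14]. Shrinking large gaps between scaling factors also appears in [10]. The bound on the number of restarts is a pigeonhole argument of Siegel's type.

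### B. Organization

Section II describes the system and the model of computation. Section III states the results and reduces them to a problem in the dual uplink, which Section IV solves. Section V relates the problem to mean-payoff games, and Section VI concludes. Four supporting proofs are in the Appendix.

*Notations:* Logarithms are to base 2. Inequalities and functions of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $[t]_a^b=\min\{b,\max\{a,t\}\}$. The Hermitian transpose is $(\cdot)^H$.

## II. PROBLEM FORMULATION

### A. System Model

Number the single-antenna users of all cells $1,\dots,n$. Let $\mathbf h_{k,j}\in\mathbb C^{N_t}$ be the channel from the base-station serving user $k$ to user $j$, and let $\mathbf w_k$ be the beamformer of user $k$. With noise power $\sigma^2>0$, the SINR of user $k$ is

$$\Gamma_k=\frac{|\mathbf h_{k,k}^H\mathbf w_k|^2}{\sum_{j\ne k}|\mathbf h_{j,k}^H\mathbf w_j|^2+\sigma^2}.$$

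We assume only that $\mathbf h_{k,k}\neq\mathbf 0$, without which no positive target can be met.

### B. Transmit Beamforming Problem

Let $\gamma_k>0$ be the target of user $k$, and let $\alpha_k>0$ be the weight of its base-station. The problem is

$$\text{minimize }\sum_k\alpha_k\|\mathbf w_k\|^2\quad\text{subject to }\ \Gamma_k\ge\gamma_k,\ \ k=1,\dots,n. \tag{1}$$

Its value is denoted by $P^*(\gamma)$, and is $+\infty$ when the targets are infeasible.

For dual uplink powers $\lambda\ge0$, define

$$\mathbf Z_k(\lambda)=\alpha_k\mathbf I+\sum_{j\ne k}\lambda_j\mathbf h_{k,j}\mathbf h_{k,j}^H,\qquad \Lambda_k(\lambda)=\lambda_k\mathbf h_{k,k}^H\mathbf Z_k(\lambda)^{-1}\mathbf h_{k,k}.$$

Thus $\Lambda_k$ is the uplink SINR under the best linear receiver. It equals $\gamma_k\lambda_k/T_k(\lambda)$, where

$$T_k(\lambda)=\gamma_k\min_{\mathbf z:\ \mathbf h_{k,k}^H\mathbf z=1}\mathbf z^H\mathbf Z_k(\lambda)\mathbf z. \tag{2}$$

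By (2), $T_k$ is positive, nondecreasing and concave, and $T_k(c\lambda)\le cT_k(\lambda)$ for $c\ge1$.

### C. Model of Computation

An *operation* is an exact addition, subtraction, multiplication, division or comparison of stored real numbers, or a bit operation. Roots, logarithms and rounding are not available as single operations. A beamformer $\sqrt{\delta_k}\,\hat{\mathbf w}_k$ is returned as the pair $(\delta_k,\hat{\mathbf w}_k)$.

We use two known algorithms. The first is stated after rescaling the unit cube.

**Fact 1** (OpenAI; see [13, Theorem 3.9 and Section 4]). *Let $D$ be a positive integer, let $\eta\in(0,1)$ be the reciprocal of an integer, and let $G:[0,D]^n\to[0,D]^n$ satisfy $\|G(x)-G(y)\|_\infty\le(1-\eta)\|x-y\|_\infty$. A deterministic algorithm with oracle access to $G$ finds a rational point $x$ with $\|G(x)-x\|_\infty\le1/16$. The number of queries, the length of the rational query points, and the number of bit operations are polynomial in $n$, $\log D$ and $\log(1/\eta)$.*

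**Fact 2** ([15, Proposition 1.39]). *Given $a\in\mathbb Q^m$ and a rational $\theta\in(0,1)$, one can find in polynomial time a vector $z\in\mathbb Z^m$ and an integer $q$ with $\|qa-z\|_\infty\le\theta$ and $1\le q\le2^{m(m+1)/4}\theta^{-m}$.*

### D. Motivating Examples

Two symmetric networks with two cells and one user per cell show what must be overcome. Take $\alpha_k=\sigma=1$. In our notation, the iteration of [1] is $\lambda_k\leftarrow(\gamma_k\lambda_k+T_k(\lambda))/(1+\gamma_k)$.

First let $\mathbf h_{k,k}=(1,B^{-1/2})^T$, $\mathbf h_{k,j}=(1,0)^T$ and $\gamma_k=4$. Zero-forcing makes the targets feasible for every $B>0$, and $\Lambda_k=\lambda_k/(1+\lambda_j)+\lambda_k/B$. Started from zero, the iteration at most doubles $1+\lambda_k$ in each step. It therefore needs more than $\log B$ steps to reach even half of the target. Here the obstacle is the range of the powers.

Next let $N_t=1$, with unit channels and $\gamma_k=1-\theta$. The error now shrinks by the factor $1-\theta/(2-\theta)$ in each step. Here the obstacle is proximity to infeasibility. In a large network both effects can occur, at many scales and in different groups of users.

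## III. UPLINK-DOWNLINK DUALITY WITH A CHANNEL-INDEPENDENT OPERATION COUNT

### A. Minimization of Weighted Transmitted Power

The following lemma is the classical link between the two directions [1], [2].

**Lemma 1.** *(a) If $\lambda\ge0$ and $\Lambda_k(\lambda)\le\gamma_k$ for all $k$, then $\sigma^2\sum_k\lambda_k\le P^*(\gamma)$.*

*(b) Given $\lambda>0$, a number of operations polynomial in $n$ and $N_t$ yields beamformers with $\Gamma_k=\Lambda_k(\lambda)$ for all $k$ and with weighted power $\sigma^2\sum_k\lambda_k$. They are globally optimal for the targets $\Lambda_k(\lambda)$.*

*Proof:* (a) Let the $\mathbf w_k$ be feasible. By the Cauchy–Schwarz inequality,

$$\mathbf w_k^H\mathbf Z_k\mathbf w_k\ge\frac{\lambda_k}{\gamma_k}|\mathbf h_{k,k}^H\mathbf w_k|^2\ge\lambda_k\Big(\sum_{j\ne k}|\mathbf h_{j,k}^H\mathbf w_j|^2+\sigma^2\Big).$$

After summation over $k$, the interference terms on the two sides cancel, which gives the claim.

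(b) Put $\hat{\mathbf w}_k=\mathbf Z_k^{-1}\mathbf h_{k,k}$. Define $\mathbf F$ by $F_{kk}=|\mathbf h_{k,k}^H\hat{\mathbf w}_k|^2/\Lambda_k$ and $F_{kj}=-|\mathbf h_{j,k}^H\hat{\mathbf w}_j|^2$ for $j\neq k$. Then $(\mathbf F^T\lambda)_k=\alpha_k\|\hat{\mathbf w}_k\|^2>0$, so $\mathbf F$ is a nonsingular M-matrix and $\delta=\sigma^2\mathbf F^{-1}\mathbf 1$ is positive. The beamformers $\sqrt{\delta_k}\hat{\mathbf w}_k$ have SINRs $\Lambda_k$ and weighted power $\lambda^T\mathbf F\delta=\sigma^2\sum_k\lambda_k$. Optimality follows from (a). ■

**Theorem 1.** *There is a deterministic algorithm which, given any instance of (1) and any $\varepsilon\in(0,1/4]$, does one of the following:*

1. *It declares, correctly, that the targets are infeasible.*
2. *It returns uplink powers $\lambda>0$ with*
$$(1-\varepsilon)\gamma_k\le\Lambda_k(\lambda)\le\gamma_k,\qquad k=1,\dots,n, \tag{3}$$
*and downlink beamformers that are globally optimal for the targets $\Lambda_k(\lambda)$. Their weighted power is $\sigma^2\sum_k\lambda_k\le P^*(\gamma)$.*

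*The number of operations is bounded by a fixed polynomial in $n$, $N_t$ and $\log\log(1/\varepsilon)$.*

By Lemma 1, it suffices to find $\lambda$ satisfying (3) or to prove infeasibility. This is done in Section IV.

The duality of [1, Theorem 1] appears in the limit. For feasible targets, the vectors in (3) are bounded as $\varepsilon\to0$. Any limit point $\lambda^*$ satisfies $\Lambda(\lambda^*)=\gamma$, and Lemma 1 gives $P^*(\gamma)=\sigma^2\sum_k\lambda_k^*$.

### B. Meeting the Original Targets

If user $k$ were alone, it would need the weighted power $\sigma^2T_k(0)$. Define

$$\kappa=\frac{P^*(\gamma)}{\sigma^2\min_kT_k(0)}\ge1.$$

**Theorem 2.** *Suppose that the targets are feasible, and let $\varepsilon\in(0,1]$. Without knowledge of $\kappa$, one can compute beamformers with $\Gamma_k\ge\gamma_k$ for all $k$ and weighted power at most $(1+\varepsilon)P^*(\gamma)$. The number of operations is polynomial in $n$, $N_t$ and $\log\log(4\kappa/\varepsilon)$.*

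*Proof:* For $p=1,2,\dots$, apply Theorem 1 with accuracy $\tau=2^{-2^p}$. Stop when its output satisfies $\Lambda((1+\varepsilon)\lambda)\ge\gamma$. Lemma 1(b), applied to $(1+\varepsilon)\lambda$, then gives the required beamformers.

To bound $p$, note that (3) reads $(1-\tau)T(\lambda)\le\lambda\le T(\lambda)$. Hence $T_k(\lambda)\le2\lambda_k\le2P^*(\gamma)/\sigma^2\le2\kappa T_k(0)$. By concavity,

$$T((1+\varepsilon)\lambda)\le(1+\varepsilon)T(\lambda)-\varepsilon T(0)\le(1+\varepsilon)\lambda+(4\tau\kappa-\varepsilon)T(0).$$

The stopping test therefore succeeds once $\tau\le\varepsilon/(4\kappa)$. ■

**Corollary 1.** *For rational data of total bit length $L$, feasibility of (1) can be decided exactly with a number of operations polynomial in $L$.*

*Proof:* The feasible set is defined by quadratic inequalities. If it is nonempty, it contains a point of norm at most $2^{2^{\mathrm{poly}(L)}}$ [16, Chapter 13], so $\log\log(4\kappa)\le\mathrm{poly}(L)$. Run the loop of Theorem 2 with $\varepsilon=1$ for the corresponding number of rounds. Its stopping test succeeds in some round if the targets are feasible. By Lemma 1(b), it never succeeds otherwise. ■

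By [17], this places exact feasibility in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy.

### C. Beamforming With Dirty-Paper Coding

Fix an encoding order in each cell. If the signal of user $k$ is pre-subtracted for user $j$, replace $\mathbf h_{k,j}$ by zero. No relation among the vectors $\mathbf h_{k,j}$ has been assumed, so all three results apply unchanged.

## IV. SOLVING THE DUAL UPLINK

Put $\omega=n+N_t$, and let $p\ge1$ be the least integer with $\tau:=2^{-2^p}\le\varepsilon$. From now on, *polynomial* means polynomial in $\omega$ and $p$. Set

$$\zeta=2^{-C(\omega+p)},\qquad R=2^p+2C(\omega+p),$$

where the absolute integer constant $C\ge6$ is fixed in Section IV-D. Both $\zeta$ and $R$ have polynomial bit length, and $R>N_t$. We also have $2000\,\omega2^{-R}\le\tau\zeta$.

Powers are described on a logarithmic scale, with an extra coordinate for the noise. For $x=(x_0,\dots,x_n)$, let

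$$\lambda_k(x)=c_k2^{x_k-x_0},\qquad c_k=T_k(0)/8,\qquad \mu_k(x)=\Lambda_k(\lambda(x))/\gamma_k.$$

Vectors with $n$ entries are given the zeroth entry $0$ when they are added to $x$.

### A. An Implicit Power Update

Fix $x$. For $v\in[1/2,2]^n$, define

$$S_k(v)=(1-\tau)\frac{T_k(\lambda(x)\circ v)}{\lambda_k(x)}+\tau,\qquad \Phi_k(v)=[S_k(v)]_{1/2}^2. \tag{4}$$

Use the metric $d(v,v')=\|\log v-\log v'\|_\infty$. In this metric $\log T_k$ is 1-Lipschitz. The function $s\mapsto\log[(1-\tau)2^s+\tau]_{1/2}^2$ has slope at most $1-\tau/2$. Hence $\Phi$ is a contraction with factor $1-\tau/2$. Write its fixed point as $2^{u(x)}$, so that $u(x)\in[-1,1]^n$.

The next lemma shows that controlling $u$ to constant accuracy controls the SINRs to accuracy $\tau$.

**Lemma 2.** *(a) The vector $u(x)$ is unchanged when a constant is added to all coordinates of $x$. If $x\le y$, then $x+u(x)\le y+u(y)$. Consequently, $\|u(x)-u(y)\|_\infty\le2\|x-y\|_\infty$ for all $x,y$.*

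*(b) If $x_k-x_0\le1$, then $u_k(x)=1$.*

*(c) If $u_k(x)\ge0$, then $\mu_k(x+u(x))\le1$.*

*(d) If $1/4\le u_k(x)\le3/4$, then $(1-\tau)(1+\tau/2)\le\mu_k(x+u(x))\le1-\tau/7$.*

*Proof:* (a) The first claim holds because $\Phi$ depends only on $\lambda(x)$. In the variables $Y_k=2^{x_k}v_k$, the map $\Phi$ becomes

$$Y_k\mapsto\Big[(1-\tau)c_k^{-1}2^{x_0}T_k(2^{-x_0}c\circ Y)+\tau2^{x_k}\Big]_{2^{x_k-1}}^{2^{x_k+1}}.$$

By (2), this expression is nondecreasing in $Y$ and in every coordinate of $x$. Iterating the maps for $x$ and $y$, each from $v=\mathbf 1$, therefore preserves the order. Finally, a monotone map that commutes with the addition of constants is nonexpansive in $\|\cdot\|_\infty$.

(b) Here $T_k/\lambda_k(x)\ge4$, so $S_k\ge2$.

For the remaining parts, let $v=2^{u(x)}$ and $\mu=\mu_k(x+u(x))$, so that $S_k(v)=(1-\tau)v_k/\mu+\tau$.

(c) If $v_k\ge1$, then $v_k\le S_k(v)\le(1-\tau)v_k/\mu+\tau v_k$, which gives $\mu\le1$.

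(d) Now $v_k=S_k(v)$, so $\mu=(1-\tau)/(1-\tau/v_k)$. The bounds follow from $v_k\le2$ and $1-1/v_k\ge1-2^{-1/4}>1/7$. ■

Iterating $\Phi$ could take about $1/\tau$ steps. Since $v$ is confined to a box of constant width, Newton's method does far better.

**Lemma 3.** *Given the numbers $\lambda_k(x)$, polynomially many operations yield $\hat v$ with $d(\hat v,2^{u(x)})\le\tau\zeta$.*

The proof is in Appendix A.

### B. Compressing the Range of the Powers

The solution may lie arbitrarily far from $x=0$. We now construct coordinates in which the search takes place in a box whose width has polynomial bit length.

A *logarithmic form* is an expression $\sum_ir_i\log a_i$ with polynomially many stored numbers $a_i>0$ and rationals $r_i$ of polynomial length. Its sign can be found in polynomially many operations: clear denominators, and compare two products of powers computed by repeated squaring. Rationals are logarithmic forms, since $\log2=1$. By bisection, the ratio of two forms can be rounded to polynomially many bits whenever it is at most $2^{\mathrm{poly}}$ in magnitude. All logarithms in the algorithm are handled in this way.

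Let $M=20n$. A *scale system* consists of an integer $E\ge2R$, positive integers $H_1,\dots,H_r$ and reals $\Delta_1,\dots,\Delta_r$, where $r\ge0$. With $H_{r+1}=1$ and $\Delta_{r+1}=E$, we require

$$\Delta_s\ge MH_{s+1}\Delta_{s+1},\qquad s=1,\dots,r. \tag{5}$$

The *compressed scales* are obtained by making (5) an equality: $\bar\Delta_{r+1}=E$ and $\bar\Delta_s=MH_{s+1}\bar\Delta_{s+1}$. For $i=1,2$, let $\mathcal G_i$ be the set of numbers

$$g=\sum_{s=1}^rd_s\Delta_s+e,\qquad d_s\in\mathbb Z,\quad|d_s|\le iH_s,\quad|e|\le iE.$$

The difference of two elements of $\mathcal G_1$ lies in $\mathcal G_2$. For $g\in\mathcal G_2$, summing a geometric series gives

$$\Big|\sum_{t>s}d_t\Delta_t+e\Big|\le3H_{s+1}\Delta_{s+1}\le3\Delta_s/M. \tag{6}$$

The digits $d_s$ are therefore unique, and successive rounding tests membership in $\mathcal G_1$. Define $\bar g=\sum_sd_s\bar\Delta_s+e$. Then $|\bar g|\le W:=3H_1\bar\Delta_1$.

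**Lemma 4.** *Let $m_0=\omega^5$. Given logarithms $g_1,\dots,g_m$ of stored numbers, with $0\le m\le m_0$, polynomially many operations yield a scale system with the following properties. The $\Delta_s$ are logarithmic forms, $r\le m$, and $W\le2^{\mathrm{poly}(\omega)}R$. The set $\mathcal G_1$ contains every number within $2m_0$ of a sum $\sum_ib_ig_i$ with $b_i\in\{-1,0,1\}$.*

A family of reals $(x_j)$ is called a *lift* of a family $(\bar x_j)$ if

$$[x_j-x_l+g]_{-2R}^{2R}=[\bar x_j-\bar x_l+\bar g]_{-2R}^{2R}\qquad\text{for all }j,l\text{ and all }g\in\mathcal G_2. \tag{7}$$

This relation survives passage to subfamilies, and the addition of a constant to either family. Taking $g=0$ shows that a lift preserves order, as well as all differences smaller than $2R$ in magnitude.

**Lemma 5.** *Every family of at most $2n+2$ reals has a lift. For a scale system from Lemma 4 and a family of rationals of polynomial length, a lift consisting of logarithmic forms can be computed in polynomially many operations.*

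Lemmas 4 and 5 are proved in Appendices B and C.

### C. Evaluating the Update in Compressed Coordinates

Let $\mathbf A_k$ be the $N_t\times\omega$ matrix with the following columns, each of which has an *owner* in $\{0,\dots,n\}$:

- the column $\sqrt{c_k/\gamma_k}\,\mathbf h_{k,k}$, owned by $k$;
- the columns $\sqrt{c_j}\,\mathbf h_{k,j}$ for $j\ne k$, owned by $j$;
- the columns of $\sqrt{\alpha_k}\,\mathbf I$, owned by $0$.

Write $o(l)$ for the owner of column $l$. Multiplying each column $l$ by $2^{x_{o(l)}/2}$ gives a matrix $\mathbf A_k(x)$. By the matrix inversion lemma, the number

$$\ell_k(x)=\frac{\mu_k(x)}{1+\mu_k(x)}$$

is the diagonal entry, at the column owned by $k$, of the orthogonal projector onto the range of $\mathbf A_k(x)^H$.

A *minor* will mean an $N_t\times N_t$ minor of some $\mathbf A_k$. The algorithm needs only squared moduli of minors, which it can compute without square roots.

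Choose for each $k$ a basis $\mathcal B_k$ among the columns of $\mathbf A_k$. The *tableau* $\mathbf V_k(x)$ is $\mathbf A_k(x)$ multiplied on the left by the inverse of its basis submatrix. By Cramer's rule, its entries are

$$V_{il}(x)=\pm\frac{f_{il}}{f}\,2^{(x_{o(l)}-x_{o(i)})/2},\qquad i\in\mathcal B_k. \tag{8}$$

Here $f$ is the minor of the basis, and $f_{il}$ is the minor obtained by putting column $l$ in place of column $i$. For fixed bases, call two points *similar* if each tableau entry either has the same modulus at both, or has modulus at most $2^{-R}$ at both.

**Lemma 6.** *If $x$ and $x'$ are similar, then $\|u(x)-u(x')\|_\infty\le\zeta$.*

*Proof:* Fix $k$ and $v\in[1/2,2]^n$. Let $\mathbf V$ and $\mathbf V'$ be the tableaus at $x+\log v$ and $x'+\log v$. Corresponding entries have the same phase. The shift by $\log v$ multiplies them by the same factor, which is at most 2. Only $n$ columns lie outside the basis, so in spectral norm

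$$\|\mathbf V-\mathbf V'\|\le2^{1-R}\sqrt{nN_t}\le\omega2^{-R}.$$

Let $\Pi$ and $\Pi'$ project onto the ranges of $\mathbf V^H$ and $\mathbf V'^H$. Since $\mathbf V$ contains an identity matrix, every unit vector in the range of $\Pi$ equals $\mathbf V^H\mathbf z$ for some $\|\mathbf z\|\le1$. Thus $\|(\mathbf I-\Pi')\Pi\|\le\|\mathbf V-\mathbf V'\|$, and the same holds with the roles exchanged. From $\Pi-\Pi'=(\mathbf I-\Pi')\Pi-\Pi'(\mathbf I-\Pi)$, the values of $\ell_k$ at the two shifted points differ by at most $2\omega2^{-R}$.

Now $\Phi_k(v)=[(1-\tau)v_k(1/\ell-1)+\tau]_{1/2}^2$, where $\ell=\ell_k(x+\log v)$. As a function of $\ell$, this is constant for $\ell\le1/9$ and has slope at most 162 in magnitude elsewhere. The logarithm is 3-Lipschitz on $[1/2,2]$. The maps $\Phi$ for $x$ and $x'$ are therefore uniformly within $1000\,\omega2^{-R}$ in the metric $d$. Their fixed points are within $2000\,\omega2^{-R}/\tau\le\zeta$. ■

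**Lemma 7.** *Take a scale system from Lemma 4 and a rational vector $\bar x$ of polynomial length with $\bar x_0=0$. In polynomially many operations, one can either find a nonzero minor $f$ with $\log|f|^2\notin\mathcal G_1$, or compute the numbers $\lambda_k(\hat x)$ for some point $\hat x$, a vector $\hat v$, and a rational vector $\hat u(\bar x)$ of polynomial length, such that*

$$d(\hat v,2^{u(\hat x)})\le\tau\zeta,\qquad\|\hat u(\bar x)-u(\hat x)\|_\infty\le2\zeta,$$

$$\|\hat u(\bar x)-u(x')\|_\infty\le5\zeta\quad\text{for every lift }x'\text{ of }\bar x. \tag{9}$$

*Proof:* Compute a lift $x$ by Lemma 5. For each $k$, choose $\mathcal B_k$ by Gaussian elimination on $\mathbf A_k(x)$, taking an entry of largest modulus in the current row as the pivot. Column scaling commutes with row operations, so the elimination can be carried out on the unscaled channels, with pivots selected by comparing logarithmic forms. After each row is divided by its pivot, all entries have modulus at most 1. Back substitution then gives $|V_{il}(x)|\le2^{N_t-1}<2^R$.

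Test all nonzero minors occurring in (8). If the logarithm of some squared modulus lies outside $\mathcal G_1$, return that minor.

Otherwise, each nonzero entry satisfies $\log|V_{il}(x)|^2=x_{o(l)}-x_{o(i)}+g$ for some $g\in\mathcal G_2$, and this number is less than $2R$. By (7), every lift $x'$ of $\bar x$ is similar to $x$. Lemma 6 gives $\|u(x')-u(x)\|_\infty\le\zeta$.

The numbers $2^{x_j}$ need not be computable in our model, so we construct a substitute. Put $\beta=1+\zeta/(4n)$. Call an entry *large* if $|V_{il}(x)|>2^{-R-1}$. For each large entry, find by bisection an integer $q$ with $\beta^q\le|V_{il}(x)|^2\le\beta^{q+1}$. This integer has polynomial length. Require the same two inequalities at $\hat x$. For every other entry, require $|V_{il}(\hat x)|\le2^{-R-1}$.

In the unknowns $\pi_j=2^{\hat x_j}$, each requirement has the form $\pi_j\le a\pi_{j'}$ with a computable $a>0$. The system is solvable, because $2^x$ solves it. The Bellman–Ford algorithm, with products in place of sums, finds a positive solution. This gives $\lambda_k(\hat x)=c_k\pi_k/\pi_0$.

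Form a graph on $\{0,\dots,n\}$ by joining the two owners of every large entry. On each connected component, $\hat x-x$ varies by at most $n\log\beta\le\zeta/2$. Hence there is a point $x''$ with $\|x''-x\|_\infty\le\zeta/2$ such that $x''-\hat x$ is constant on each component. An entry whose owners lie in the same component has equal moduli at $x''$ and $\hat x$. Any other entry is not large, so it has modulus at most $2^{-R}$ at both points. Thus $x''$ and $\hat x$ are similar, and Lemmas 6 and 2(a) give $\|u(\hat x)-u(x)\|_\infty\le2\zeta$.

Finally, obtain $\hat v$ from Lemma 3 at $\hat x$, and let $\hat u(\bar x)$ be a rational approximation of $\log\hat v$ with error at most $\zeta$. Adding the errors proves the claims. ■

When the evaluation returns a minor, we enlarge the scale system and start again. There are exponentially many minors, but few restarts can occur.

**Lemma 8.** *Let $f_1,\dots,f_{m_0}$ be nonzero minors, and put $g_i=\log|f_i|^2$. Then some $g_i$ is within $2m_0$ of a sum $\sum_{j<i}b_jg_j$ with $b_j\in\{-1,0,1\}$.*

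The proof is in Appendix D.

### D. The Algorithm and Proof of Theorem 1

The complete procedure has four steps.

1) Begin with an empty list.

2) Apply Lemma 4 to the list. Put $D=n(W+2R)+1$ and $\eta=1/(16(D+2))$.

3) Run the algorithm of Fact 1. At a query $\bar x\in[0,D]^n$, apply Lemma 7 with $\bar x_0=0$. If a minor $f$ is returned, append $\log|f|^2$ to the list and go to step 2. Otherwise compute
$$\Psi_k(\bar x)=\big[(1-\eta)(\bar x_k+\hat u_k(\bar x)-\tfrac12)\big]_0^D,$$
and answer with $\Psi(\bar x)$, corrected as described below.

4) Treat the point $\bar x$ returned by Fact 1 as one more query in step 3. If this causes no restart and $\max_k\bar x_k\ge D-1$, declare infeasibility. If it causes no restart and $\max_k\bar x_k<D-1$, output $\lambda(\hat x)\circ\hat v$.

*The answers are nearly contractive.* Let $\bar x$ and $\bar y$ be two queries answered under the same scale system, and let $c=\|\bar x-\bar y\|_\infty$. Then $\bar x\le\bar y+c\mathbf 1$ in all $n+1$ coordinates. Lift the $2n+2$ entries of these two vectors together. This gives a lift $x'$ of $\bar x$ and a lift $y'$ of $\bar y$, with $x'\le y'$.

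Fix $k$ and put $t=\bar y_k+c-\bar x_k\ge0$. If $t<2R$, then $y'_k-x'_k=t$, and Lemma 2(a) gives $u_k(x')-u_k(y')\le t$. If $t\ge2R$, the same inequality holds because $|u_k|\le1$. By (9),

$$\bar x_k+\hat u_k(\bar x)-\bar y_k-\hat u_k(\bar y)\le(c-t)+t+10\zeta.$$

Exchanging $\bar x$ and $\bar y$, we conclude that

$$\|\Psi(\bar x)-\Psi(\bar y)\|_\infty\le(1-\eta)\|\bar x-\bar y\|_\infty+10\zeta. \tag{10}$$

*Correction of the answers.* Let $\bar x^1,\bar x^2,\dots$ be the queries since the last restart. The answer $a^t_k$ is defined as the point nearest to $\Psi_k(\bar x^t)$ in the intersection of $[0,D]$ with the intervals

$$\big\{a:\ |a-a^s_k|\le(1-\eta)\|\bar x^t-\bar x^s\|_\infty\big\},\qquad s<t.$$

By induction and the triangle inequality, these intervals meet pairwise and each meets $[0,D]$. They therefore have a common point in $[0,D]$. The distance from a point to an intersection of intervals is the largest of its distances to them. So (10) gives $\|a^t-\Psi(\bar x^t)\|_\infty\le10\zeta t$ by induction.

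At every moment, all answers given so far agree with the McShane extension

$$G_k(\bar x)=\Big[\min_s\big(a^s_k+(1-\eta)\|\bar x-\bar x^s\|_\infty\big)\Big]_0^D,$$

which is a contraction with factor $1-\eta$. The guarantees of Fact 1 thus apply to the run, including the extra query in step 4.

*Operation count.* We have $\log D\le\mathrm{poly}(\omega)+\log R$. The number $N_q$ of queries in a run is therefore bounded by a fixed polynomial in $\omega+p+\log C$. Choose $C$ so large that $10\zeta N_q\le1/16$ for all $\omega$ and $p$.

Each appended number lies outside the set $\mathcal G_1$ built from its predecessors. By Lemmas 4 and 8, the list never reaches length $m_0$. There are at most $m_0$ runs, and each takes polynomially many operations.

*Correctness.* Let $\bar x$ be the final point, and write $\hat u=\hat u(\bar x)$. The tolerance in Fact 1, the correction, and the factor $1-\eta$ each contribute an error of at most $1/16$. Hence

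$$\big|[\bar x_k+\hat u_k-\tfrac12]_0^D-\bar x_k\big|\le\tfrac3{16}\qquad\text{for all }k. \tag{11}$$

Suppose that $\hat u_k<5/16$. Then (11) forces $\bar x_k\le3/16$. Any lift $x$ has $x_k-x_0=\bar x_k$, so $u_k(x)=1$ by Lemma 2(b), contradicting (9). Therefore $\hat u_k\ge5/16$ for all $k$.

If $\max_k\bar x_k<D-1$, then (11) also gives $\hat u_k\le11/16$. Thus $1/4\le u_k(\hat x)\le3/4$ for all $k$, and Lemma 2(d) applies at $\hat x$. Replacing $2^{u(\hat x)}$ by $\hat v$ changes each $\mu_k$ by a factor between $2^{-2\tau\zeta}$ and $2^{2\tau\zeta}$. Since $2^{2\tau\zeta}\le1+\tau/80$, the output satisfies $1-\tau\le\mu_k\le1$. This proves (3).

Now suppose that $\max_k\bar x_k\ge D-1$. When $\bar x_0=0,\bar x_1,\dots,\bar x_n$ are sorted, two consecutive values differ by at least $W+2R$. Let $J$ be the set of indices above this gap. It is nonempty and does not contain $0$.

Let $x$ be a lift of $\bar x$. For $j\in J$, $l\notin J$ and $g\in\mathcal G_2$, we have $\bar x_j-\bar x_l+\bar g\ge2R$. Hence $x_j-x_l+g\ge2R$ as well, and similarly $x_l-x_j+g\le-2R$. It follows that $x^t=x+t\mathbf 1_J$ is a lift of $\bar x$ for every $t\ge0$.

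By (9), $u(x^t)\ge0$. By Lemma 2(c), the powers $\lambda(x^t+u(x^t))$ satisfy $\Lambda_k\le\gamma_k$ for all $k$. Their sum tends to infinity with $t$, so Lemma 1(a) gives $P^*(\gamma)=\infty$. The declaration of infeasibility is correct, and Theorem 1 is proved. ■

## V. NETWORKS THAT ENCODE GAMES

The use of Fact 1 reflects a difficulty that is present in the problem itself. Consider a system in real unknowns $y_1,\dots,y_n$, with one constraint for each $k$, of the form

$$y_k\ge\max\{y_i+a,\ y_j+b\}\qquad\text{or}\qquad y_k\ge\min\{y_i+a,\ y_j+b\}.$$

Here $i,j,k$ are distinct, and $a,b$ are integers written in binary. Deciding the solvability of such systems is a standard form of the mean-payoff game problem [18]. The following encoding by widely separated magnitudes is in the spirit of [19].

**Proposition 1.** *Solvability can be decided by one call, with $\varepsilon=1/4$, to any algorithm having the guarantee of Theorem 1, on a network with one user per cell and $N_t=2$.*

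*Proof:* Put $B=12^{2n+2}$, $\alpha_k=\sigma=1$ and $\gamma_k=1/3$. For a maximum constraint, take $\mathbf h_{k,k}=\mathbf e_1$, $\mathbf h_{k,i}=B^{a/2}\mathbf e_1$ and $\mathbf h_{k,j}=B^{b/2}\mathbf e_1$. For a minimum constraint, take $\mathbf h_{k,k}=\mathbf e_1+\mathbf e_2$, $\mathbf h_{k,i}=B^{a/2}\mathbf e_1$ and $\mathbf h_{k,j}=B^{b/2}\mathbf e_2$. All other channels are zero. These numbers are computed by repeated squaring.

Let $m_k$ be the corresponding maximum or minimum of $B^a\lambda_i$ and $B^b\lambda_j$. Then $m_k/6\le T_k(\lambda)\le(1+2m_k)/3$.

If $y$ solves the system, a large multiple $\lambda$ of $B^y$ satisfies $T(\lambda)\le\lambda$. The targets are then feasible by Lemma 1(b), so the algorithm returns powers.

Conversely, returned powers satisfy $\lambda_k\ge m_k/12$. Thus $\log_B\lambda$ violates each constraint by at most $1/(2n+2)$. In each minimum, retain a term that is smallest at this point. Every simple cycle of the resulting difference constraints has integer weight less than 1, and hence at most 0. The system is therefore solvable. ■

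## VI. CONCLUSION

Weighted power minimization in a coordinated multicell downlink can be solved, for targets lowered by a relative amount $\varepsilon$, with a number of exact arithmetic operations polynomial in the network size and $\log\log(1/\varepsilon)$. The count is the same for all channels and targets. Meeting feasible targets in full adds only a doubly logarithmic dependence on the normalized optimal power. It remains open whether a comparable bound holds for the maximum per-antenna power criterion, and whether it can be reached by a method simple enough for practical use.

## APPENDIX

### A. Proof of Lemma 3

We first analyze one Newton step for a map of the form

$$S_k(v)=\min_{\mathbf a_k^H\mathbf z=1}\mathbf z^H\Big(\mathbf C_k+\sum_jv_j\mathbf R_{kj}\Big)\mathbf z,\qquad\mathbf C_k\succ0,\quad\mathbf R_{kj}\succeq0. \tag{12}$$

The map $S$ in (4) has this form, with $\mathbf a_k=\mathbf h_{k,k}$ and the term $\tau\mathbf a_k\mathbf a_k^H$ included in $\mathbf C_k$. The form is preserved when some coordinates are held fixed and absorbed into $\mathbf C_k$.

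Suppose that $S(v)\le v$. Iterating $S$ from $v$ shows that there is a fixed point $y$ with $0<y\le v$. Let $\mathbf z_k$ be the minimizers in (12) at $v$. Holding them fixed defines an affine map $L(v')=b+\mathbf Jv'$ with $b>0$ and $\mathbf J\ge0$. It satisfies $L\ge S$ and $L(v)=S(v)$. Since $\mathbf Jv<v$, we have $(\mathbf I-\mathbf J)^{-1}\ge0$. The *Newton point* $v^+=(\mathbf I-\mathbf J)^{-1}b$ therefore satisfies $y\le v^+\le v$ and $S(v^+)\le v^+$.

Let $K=\max_kv_k/y_k$. We claim that

$$v^+\le\frac{K^2}{2K-1}\,y. \tag{13}$$

Let $\mathbf z'_k$ be the minimizers at $y$. Optimality of $\mathbf z_k$ gives $(\mathbf C_k+\sum_jv_j\mathbf R_{kj})\mathbf z_k=S_k(v)\mathbf a_k$. Hence

$$S_k(v)=\mathbf z_k'^H\mathbf C_k\mathbf z_k+\sum_jv_j\,\mathbf z_k'^H\mathbf R_{kj}\mathbf z_k.$$

Writing $v_j=\sqrt{y_j}\cdot(v_j/\sqrt{y_j})$ and applying the Cauchy–Schwarz inequality, we obtain $S_k(v)^2\le y_kL_k(v^2/y)$.

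The vector $g=(2Kv-v^2/y)/(2K-1)$ is an affine combination of $v$ and $v^2/y$. Therefore

$$L(g)\le\frac{2KS(v)-S(v)^2/y}{2K-1}\le g.$$

The second inequality holds because $s\mapsto2Ks-s^2/y_k$ is increasing for $s\le Ky_k$. Thus $v^+\le g\le K^2y/(2K-1)$, which is (13).

Put $\rho=1-1/K$. We use three consequences:

- By (13), the next value of $\rho$ is at most $\rho^2$.
- If $\rho>1/2$, then $v_k^+\le\frac23v_k$ at a coordinate attaining $K$.
- Since $S(v)\ge y$, we have $S(v)\ge(1-\rho)v$.

We now compute the fixed point of $\Phi$. Each coordinate is labelled *top*, *free* or *bottom*. Initially $v=2\cdot\mathbf 1$ and all labels are top. With $\theta=\tau^2\zeta/4$, repeat the following steps.

1) Make free every top coordinate with $S_k(v)\le2$.

2) Stop if $S_k(v)\ge(1-\theta)v_k$ for all free $k$.

3) Holding the other coordinates fixed, move the free ones along the segment toward their Newton point. Halt at that point, or as soon as some coordinate equals $1/2$. Label any such coordinate bottom.

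The inequality $S_k(v)\le v_k$ is maintained for free coordinates, because $L(v')\le v'$ along the segment. It is maintained for bottom coordinates because $v$ only decreases.

There are at most $2n$ changes of label. Between changes, all steps are full Newton steps for one map of the form (12). A coordinate in $[1/2,2]$ can shrink by the factor $2/3$ at most three times, so at most $3n$ of these steps have $\rho>1/2$. After a further $\lceil\log\log(1/\theta)\rceil$ steps, $\rho\le\theta$ and the test in step 2 holds. The total number of steps is polynomial.

At termination, $\Phi_k(v)=v_k$ for top and bottom coordinates, and $(1-\theta)v_k\le\Phi_k(v)\le v_k$ for free ones. Hence $d(v,\Phi(v))\le2\theta$. Since $\Phi$ contracts by the factor $1-\tau/2$, we get $d(v,2^{u(x)})\le4\theta/\tau=\tau\zeta$. ■

### B. Proof of Lemma 4

We follow the decomposition of [14]. Put $E_0=2R+2m_0$ and $g^0=(g_1,\dots,g_m)$.

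For $s=1,2,\dots$, as long as $g^{s-1}\ne0$, let $a=g^{s-1}/\|g^{s-1}\|_\infty$. Apply Fact 2 to a sufficiently accurate rational approximation of $a$. This gives an integer $1\le q_s\le2^{\mathrm{poly}(\omega)}$ and an integer vector $z^s$ with

$$\|q_sa-z^s\|_\infty\le\frac1{2Mm_0}.$$

If $\|g^{s-1}\|_\infty/q_s<2M(E_0+1)$, stop. Otherwise set

$$\Delta_s=\|g^{s-1}\|_\infty/q_s,\qquad H_s=m_0q_s,\qquad g^s=g^{s-1}-\Delta_sz^s.$$

The vector $z^s$ is the integer vector nearest to $q_sa$. Thus $\|z^s\|_\infty=q_s$, zero coordinates of $g^{s-1}$ stay zero, and a coordinate of largest magnitude becomes zero. The number $r$ of completed stages is therefore at most $m$. Each stage adds polynomially many bits to the coefficients of the logarithmic forms. Moreover,

$$Mm_0\|g^s\|_\infty\le\Delta_s/2. \tag{14}$$

Put $E=E_0+\lceil m_0\|g^r\|_\infty\rceil$. For $s<r$, condition (5) follows from (14), since $H_{s+1}\Delta_{s+1}=m_0\|g^s\|_\infty$. For $s=r$, it follows from (14) and $\Delta_r\ge2M(E_0+1)$.

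The stopping rule gives $E\le2^{\mathrm{poly}(\omega)}R$. Hence $W=3EM^r\prod_sH_s\le2^{\mathrm{poly}(\omega)}R$.

Finally, if $b\in\{-1,0,1\}^m$ and $|e|\le2m_0$, then

$$b^Tg^0+e=\sum_s(b^Tz^s)\Delta_s+(b^Tg^r+e).$$

Here $|b^Tz^s|\le H_s$ and $|b^Tg^r+e|\le E$, so this number lies in $\mathcal G_1$. ■

### C. Proof of Lemma 5

We stretch the scales one at a time, for $s=r,r-1,\dots,1$. For $g\in\mathcal G_2$, put

$$U_s=MH_{s+1}\Delta_{s+1},\qquad I_s=\sum_{t\le s}d_t\bar\Delta_t/\bar\Delta_s\in\mathbb Z,\qquad e_s=\sum_{t>s}d_t\Delta_t+e.$$

Stage $s$ replaces the number $U_sI_s+e_s$ by $\Delta_sI_s+e_s$. For $s>1$, the latter equals $U_{s-1}I_{s-1}+e_{s-1}$. The stages thus lead from $\bar g$ to $g$. By (6), $|e_s|\le3U_s/M$.

The family, initially $(\bar x_j)$, is transformed at the same time. At stage $s$, the residues of its members modulo $U_s$ leave an empty arc of length at least $U_s/(2n+2)$. We can therefore write its members as $U_sq_j+\phi_j$, with integers $q_j$, with $|\phi_j|\le U_s$, and with

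$$|\phi_j-\phi_l|\le U_s\Big(1-\frac1{2n+2}\Big).$$

Replace each member by $\Delta_sq_j+\phi_j$.

A quantity appearing in (7) then changes from $U_sI+\phi$ to $\Delta_sI+\phi$, where $I$ is an integer. Since $M=20n$, we have $|\phi|\le U_s-U_s/M$. If $I=0$, the quantity does not change. Otherwise, because $\Delta_s\ge U_s$, both values have the sign of $I$ and magnitude at least $U_s/M\ge2R$. Each stage therefore preserves the clipped values in (7), and the final family is a lift.

Since $U_{s-1}\ge\Delta_s$, the bound on $|q_j|$ grows by at most an additive constant from one stage to the next. For rational input of polynomial length, these integers have polynomial length and are found by bisection. Each stage adds the logarithmic form $(\Delta_s-U_s)q_j$ to the $j$th member. ■

### D. Proof of Lemma 8

Write $m=m_0=\omega^5$. Regard the $\nu=nN_t\omega\le\omega^3/4$ entries of the matrices $\mathbf A_k$ as indeterminates. Each minor is an integer polynomial of degree at most one in each indeterminate. The absolute values of its coefficients sum to at most $\omega^\omega$.

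For $I\subseteq\{1,\dots,m\}$, let $f_I=\prod_{i\in I}f_i$. For each of the $2^{2^m}$ families of such sets, add up the corresponding polynomials $f_I$. All of these sums are supported on one set of $(m+1)^\nu$ monomials, and their coefficients have magnitude at most $(2\omega^\omega)^m$. The number of distinct sums is therefore at most

$$2^{m\omega^2(m+1)^\nu}.$$

For $\omega\ge2$,

$$\log\big(m\omega^2(m+1)^\nu\big)\le\big(7+\tfrac32\omega^3\big)\log\omega<\omega^5=m.$$

Hence two different families have the same sum. Cancelling their common members leaves a nonempty identity $\sum_I\pm f_I=0$ over distinct sets $I$.

Evaluate this identity at the actual channels. Every term is nonzero, so there are at least two terms. The largest modulus is at most $2^m$ times the second largest. For the two corresponding sets $I\ne I'$, this gives

$$\Big|\sum_{i\in I}g_i-\sum_{i\in I'}g_i\Big|\le2m.$$

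The largest index in the symmetric difference of $I$ and $I'$ has the required property. ■
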